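# Drift Limits of Batch-Updated Koopman Feedback for Unknown Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how fast an unknown plant may drift when its feedback gain is recomputed only once every $b$ steps, as in iterative Koopman learning. The plant is linear, fully actuated and of dimension $n$. Its matrix has norm at most a fixed $M\ge12$ and changes by at most $\delta$ per step. The controller is deterministic, injects no dither, and has gain at most $\kappa$. For linear state feedback, and for $\kappa$ between a constant and a constant multiple of $n/\ln(nb)$, the critical drift is $1/(n+b\sqrt{n/\kappa})$ up to logarithms. The impossibility part holds for every update rule and every fixed 1-Lipschitz observable that vanishes and is differentiable at the origin. The bound is attained by an explicit input-to-state stabilizing controller. Finally, one nonsmooth observable of dimension $2n$ tolerates drift of order $1/(n+b)$ with constant gain. Lifting can therefore enlarge the drift margin by a factor of nearly $\sqrt n$, even though the plant is already linear.

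**Keywords:** Koopman operator; Time-varying system; Adaptive control; Batch update; Fundamental limits.

## 1. Introduction

Koopman-based control fits a linear model to observables of the state and designs the feedback from that model. When the plant varies with time, the model has to be refitted during operation. Online dynamic mode decomposition [1] and deep Koopman learning [2] provide recursions for this purpose. Zhang, Ren, Duan, Sun and Chen [3] combine a sliding window, updates in batches of $b$ samples, and model predictive control (MPC). They state input-to-state stability (ISS) with respect to the model error and recommend frequent updates to keep that error small. However, the error depends on data generated by the closed loop itself. This leaves open which update intervals are compatible with a given rate of drift.

It is classical that adaptive control tolerates sufficiently slow variation [4]. Recent guarantees cover gains updated at every step [5,6], at events [7], or periodically with an added exciting signal [8]. These results give sufficient conditions. Known impossibility results concern uncertain nonlinearities [9], the speed of identification [10], or the transient of an unknown time-invariant plant [11]. To our knowledge, the joint dependence of the drift margin on dimension, update interval and gain has not been determined.

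This paper makes three contributions, all for deterministic, dither-free control of fully actuated linear plants.

- First, we show that drift of order $\sqrt{\kappa\ln(nb)/n}\,/\,b$ defeats every update rule, provided that the observable is differentiable at the origin and $\kappa\ln(nb)/n$ is small. No choice of window, acceptance test or gain design avoids this limit.
- Second, for $\kappa$ above a constant, we attain the limit up to logarithms with linear feedback. For fixed $\kappa$, batching is thus almost free up to $b\approx\sqrt n$, and beyond that the margin decreases like $1/(b\sqrt n)$.
- Third, we construct a nonsmooth observable for which batching costs only a constant factor up to $b\approx n$.

In contrast to [3], the identification error is not treated as an external input in our stability statements. In contrast to [8], neither an exciting signal nor feasibility of a data-dependent matrix inequality is assumed. Switching or nonlinear regulators have long been known to restore closed-loop identifiability [12]. Our results show that, under drift, these two remedies differ by a power of the dimension.

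Section 2 formulates the problem. Section 3 derives the limit, and Section 4 constructs the controllers. Section 5 compares the bounds, and Section 6 concludes. Proofs are collected in the appendices.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\rho(\cdot)$ is the spectral radius. $\Pi_V$ is the orthogonal projector onto $V$, the $e_i$ are the coordinate vectors, and $t_+=\max\{t,0\}$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $M$.

## 2. Problem formulation

Consider the plant
$$x_{k+1}=A_kx_k+u_k+\epsilon_k,\qquad x_k,u_k\in\mathbb R^n,\tag{1}$$
where $x_k$ is measured and $\epsilon_k$ is a residual. The unknown sequence $(A_k)$ belongs to
$$\mathcal A(M,\delta)=\{(A_k):\ \|A_k\|\le M,\ \|A_{k+1}-A_k\|\le\delta\ \text{ for all }k\ge0\}.$$
An impossibility result for (1) also applies to every larger class of plants, including classes with nonlinear dynamics or unknown input matrices.

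An *observable* is a 1-Lipschitz map $g:\mathbb R^n\to\mathbb R^r$ with $g(0)=0$. Any other Lipschitz constant can be absorbed into the gain. A *$(g,b,\kappa)$-controller* has the form
$$u_k=K_\tau g(x_k),\qquad \tau b\le k<(\tau+1)b,\qquad\|K_\tau\|\le\kappa,\tag{2}$$
where $K_\tau$ is an arbitrary function of $x_0,\dots,x_{\tau b}$. Memory and computation are unrestricted.

The controller *tolerates* $\delta$ if there are $C_x\ge1$ and $\nu\in(0,1)$ such that
$$\|x_k\|\le C_x\Big(\nu^k\|x_0\|+\sup_{i<k}\|\epsilon_i\|\Big)\tag{3}$$
for all $k$, all initial states, all residuals and all sequences in $\mathcal A(M,\delta)$. The *critical drift* $\delta^*(g)$ is the supremum of the values tolerated by some $(g,b,\kappa)$-controller.

**Remark 1.** With a frozen network and no input bound, the MPC of [3] has the form $u_k=K_\tau g(x_k)$. To see this, let $P_*$ solve the Riccati equation of the current stabilizable model. The semidefinite program of [3] admits $P_*$, and every terminal weight $P$ that it admits satisfies $P\succeq P_*$. Hence its optimum satisfies $g^\top Pg=g^\top P_*g$ at the current lifted state. The MPC cost with $P$ dominates the cost with $P_*$, and its minimum is at most $g^\top Pg$. Both costs therefore have the same minimizer, whose first input is the LQR input. Skipping or rejecting an update amounts to setting $K_{\tau+1}=K_\tau$.

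Our **objectives** are:

1. **Bound $\delta^*(g)$ from above**, independently of the learning rule.
2. **Construct controllers** that attain this bound, and decide whether the choice of $g$ can overcome it.

## 3. Limits of online learning with batch updates

Throughout this section, $\epsilon_k=0$.

### 3.1 Preliminaries

We begin with an elementary baseline that does not involve $b$. It adapts the idea of hiding dynamics in unvisited directions, used for time-invariant plants in [11].

**Proposition 1.** Let $M\ge2$ and $10/n\le\delta\le1$. For every deterministic causal controller and every $x_0\ne0$, some sequence in $\mathcal A(M,\delta)$ gives $\|x_k\|\ge2^k\|x_0\|$ for all $k$.

See Appendix A for the proof. The argument allows the controller to observe one new direction at every step. To go further, we must show that a frozen gain reveals far fewer directions. This is not automatic, since a cyclic shift visits all $n$ directions in $n$ steps. Two matrix facts are needed.

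**Lemma 1.** For every real square matrix $F$ and real unit vector $v$, there is $s\in[-5,5]$ with $\rho(F+svv^\top)\ge2$.

**Lemma 2.** Let $\Gamma\ge2$ and $0<\theta\le1$, and let $F$ be real with $\|F\|\le\Gamma-1$. There is a real $G$ with $\|G-F\|\le\theta$ and $\lambda:=\rho(G)\ge\rho(F)$ such that
$$\|G^i\|\le\frac{24\Gamma^4}{(t\theta)^2}(\lambda+t)^i\qquad(i\ge0,\ 0<t\le1).\tag{4}$$

Both are proved in Appendix B. Lemma 1 uses the conformal-mapping argument of gain-margin theory [13]. Lemma 2 combines the resolvent bound for matrix powers [14] with a penalization in the manner of Ekeland [15]. Its perturbation is real, and its constant does not depend on the dimension or on the non-normality of $F$.

### 3.2 Directions revealed in one batch

For $\kappa\ge1$ and $0<\delta\le1/b$, set
$$\Gamma=\kappa+7,\quad\theta=\frac{\delta}{100\Gamma},\quad\eta=b\theta,\quad L=\Big\lceil\frac{88}{\eta}\ln\frac1\theta\Big\rceil,\quad q=\Big\lfloor\frac b4\Big\rfloor.\tag{5}$$

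**Lemma 3 (Confinement).** Assume $b\ge8L$. Let $F$ be real with $\|F\|\le\Gamma-1$ and $\rho(F)\ge2$. Let $W$ be a subspace with $\dim W\le2$, and let $x_0\ne0$. Then there are a real matrix $G$ with $\|G\|\le\Gamma$, subspaces $V$ and $\mathcal Z$ with $\dim V\le2$ and $\dim\mathcal Z\le5L$, and nonzero vectors $x_1,\dots,x_b$ with the following properties. Writing
$$P_j=\Pi_{V^\perp}-(1-j/q)_+(\Pi_{V+W}-\Pi_V),$$
we have:

- (a) $\|x_{j+1}-(F-\eta GP_j)x_j\|\le(\Gamma+3)\theta\|x_j\|$ for $0\le j<b$;
- (b) $x_j\in V$ for $2q\le j\le b$;
- (c) $\operatorname{dist}(x_j,\mathcal Z)\le\theta\|x_j\|$ for $0\le j\le b$;
- (d) $\|x_b\|\ge2\|x_0\|$.

Appendix C contains the proof. The term $-\eta GP_j$ slightly damps the motion outside a dominant line or plane $V$. At the start of the batch this term vanishes on $W$, because $P_0=\Pi_{(V+W)^\perp}$. If the preceding batch ended inside $W$, the plant can therefore install the damping in advance without affecting any measurement.

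### 3.3 The drift limit

**Theorem 1.** There is an absolute constant $C_0\ge1$ with the following property. Let $M\ge12$, $\kappa\ge1$, $0<\delta\le1/b$, and
$$n\,b^2\delta^2\ge C_0\,\kappa\ln(2\kappa/\delta).\tag{6}$$

1. If $g$ is linear, then for every $(g,b,\kappa)$-controller and every $x_0\neq0$, some sequence in $\mathcal A(M,\delta)$ makes the state unbounded.
2. If $g$ is differentiable at the origin, there is $d=d(g,\kappa,\delta)>0$ such that, for every $(g,b,\kappa)$-controller and every $x_0\ne0$, some sequence in $\mathcal A(M,\delta)$ gives $\sup_k\|x_k\|>d$.

In both cases, no $(g,b,\kappa)$-controller tolerates $\delta$.

The proof occupies Appendix D. Condition (6) comes from a dimension count. The plant needs about $1/(b\delta)$ batches to build a rank-one term of the size required by Lemma 1. By Lemma 3, each batch reveals only about $\kappa/(b\delta)$ directions, up to a logarithm. If the product of these two numbers is below $n$, an unobserved direction is always available for the next such term.

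**Remark 2.** After normalization, the second case covers smooth dictionaries, networks with smooth activations, and ReLU networks with no zero pre-activation at the origin. The theorem does not contradict an ISS estimate in terms of the model error, such as the one in [3]. It shows that no learning rule can turn that estimate into (3) within the class (2).

## 4. Controllers with guaranteed drift margins

### 4.1 Controller design

Let $g(x)=x$. A *frame* is a matrix $Q\in\mathbb R^{n\times j}$ with orthonormal columns. The basic operation is a *probe*, which spends two batches improving an estimate $Y$ of $A_kQ$.

Let $q_1$ and $y_1$ be the first columns of $Q$ and $Y$. At the start of the probe, choose the sign in $\hat x=\pm x_k/\|x_k\|$ so that $q_1^\top\hat x\ge0$, and set $p=(q_1+\hat x)/(1+q_1^\top\hat x)$. For a parameter $\gamma>0$, apply successively
$$K^{\rm I}=(\gamma q_1-y_1)p^\top,\qquad K^{\rm II}=(\gamma QZ-Y)Q^\top.\tag{7}$$
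Here $Z\in\mathbb R^{j\times j}$ is the shift with $Ze_i=e_{i+1}$ for $i<j$ and $Ze_j=0$. The first gain aligns the state with $q_1$, and the second moves it through the frame.

Let $k_1$ be the start of the second batch. Define $X$ and $X^+$ by their columns
$$Xe_i=\frac{x_{k_1+i-1}}{\gamma^{i-1}p^\top x_{k_1}},\qquad X^+e_i=\frac{x_{k_1+i}-u_{k_1+i-1}}{\gamma^{i-1}p^\top x_{k_1}},\qquad1\le i\le j.$$
The probe returns $Y^{\rm new}=X^+(Q^\top X)^{-1}$.

In the next two lemmas, the residual is zero and the starting state is nonzero. The number $\beta>0$ and the integer $\ell$ satisfy
$$\gamma\ge1200M,\qquad b\delta\le\beta\le M/40,\qquad2^\ell\beta\ge M,\qquad b\ge\max\{j,\ell\}.\tag{8}$$

**Lemma 4 (Probe).** Let $40\beta\le\zeta\le M$ and $30j\zeta\le\gamma$. Suppose that $\|A_kQ-Y\|\le\zeta$ throughout the probe. Then the probe is well defined, its gains have norm at most $2\gamma$, and at its end
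$$\|A_kQ-Y^{\rm new}\|\le\zeta/40+5\beta.$$

A long frame can be probed only if it is already known accurately. To reach new directions, we tilt a known frame towards them and double the tilt after each measurement. Call $Y$ *$a$-accurate for $Q$* at time $k$ if $\|A_kQ-Y\|\le a\beta$.

**Lemma 5 (Transfer).** Let $1200j\beta\le\gamma$, and suppose that a 16-accurate estimate for $Q$ is available. Let $Q'$ be a frame orthogonal to $Q$ with at most $j$ columns. Unless the state reaches zero, $4(\ell+1)$ batches of probes yield estimates that are 8-accurate for both $Q$ and $Q'$.

Appendix E proves both lemmas and specifies the transfer. The resulting controller is as follows.

> **Algorithm 1.** Split the coordinates into consecutive blocks of size $J$, the last possibly smaller. Repeat the following epoch, discarding all earlier data.
>
> 1. Probe $Q=e_1$ a total of $\ell+1$ times, starting from $Y=0$.
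> 2. Use transfers to double the known coordinate frame until it equals the first block.
> 3. Transfer from each block to the next. Assemble the block estimates into $\hat A$.
> 4. Apply $K=-\hat A$ for $\lceil\log_2(4\kappa)\rceil$ times the duration of Steps 1–3.
>
> If an expression is undefined or a gain would exceed $\kappa$, use $K=0$ for the rest of the epoch.

### 4.2 Stability analysis

Put $\kappa_0=2400(M+1)$.

**Theorem 2.** Let $M\ge1$, $\kappa_0\le\kappa\le n$, $g(x)=x$ and $\Lambda=\ln\kappa\,\ln n$. With the parameters in Appendix F, Algorithm 1 gives a $(g,b,\kappa)$-controller that tolerates every
$$\delta\le\frac{c}{n\Lambda+b\sqrt{n\Lambda/\kappa}+b\Lambda\ln n}.\tag{9}$$

Appendix F gives the proof. No initial model or stabilizing gain is required. The constant $C_x$ obtained in (3) is exponential in the epoch length, so the theorem concerns the drift margin rather than the transient.

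### 4.3 A nonsmooth observable

Under linear feedback, the plant can accumulate small perturbations until one mode dominates. A threshold removes these perturbations at every step. With $e_{n+1}=e_1$, define
$$\psi(x)=4\sum_{i=1}^n\operatorname{sgn}(e_i^\top x)\Big(|e_i^\top x|-\tfrac34\|x\|\Big)_+e_{i+1},\qquad g_\star(x)=\frac18\begin{bmatrix}x\\ \psi(x)\end{bmatrix}.$$

**Theorem 3.** Let $M\ge1$ and $\kappa\ge\kappa_0$. The map $g_\star$ is an observable, and some $(g_\star,b,\kappa)$-controller tolerates every $\delta\le c/(n+b)$.

The construction and proof are in Appendix G.

## 5. Comparison of the bounds

**Corollary 1.** Let $M\ge12$, $n\ge2$ and $\kappa_0\le\kappa\le n/(3C_0\ln(nb))$. For $g(x)=x$,
$$\frac{c}{\ln^3n}\ \le\ \delta^*(g)\,\Big(n+b\sqrt{n/\kappa}\Big)\ \le\ C\sqrt{\ln(nb)}.$$
The upper bound holds for every observable that is differentiable at the origin.

*Proof.* The lower bound follows from (9) and $\kappa\le n$. For the upper bound, set $\delta_1=b^{-1}\sqrt{3C_0\kappa\ln(nb)/n}$. Then $\delta_1\le1/b$ and $\ln(2\kappa/\delta_1)\le3\ln(nb)$, so (6) holds. Theorem 1 and Proposition 1 give $\delta^*(g)\le\min\{\delta_1,10/n\}$. ∎

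For fixed $\kappa$, the bound (9) is of order $1/(n\ln n+b\sqrt{n\ln n})$, so the remaining gap is a single logarithmic factor. The table illustrates the case $b=n$, with $M\ge12$ and $\kappa\ge\kappa_0$ fixed and $n$ large. Constants are omitted.

| Feedback within a batch | Drift tolerated | Drift not tolerated |
|---|---|---|
| Linear in the state | $n^{-3/2}(\ln n)^{-1/2}$ | $n^{-3/2}(\ln n)^{1/2}$ |
| Any $g$ differentiable at $0$ | depends on $g$ | $n^{-3/2}(\ln n)^{1/2}$ |
| $g=g_\star$ | $n^{-1}$ | $n^{-1}$ |

The differentiability assumption in Theorem 1 therefore cannot be removed. By Proposition 1, the last row is optimal even among deterministic controllers that update at every step.

## 6. Conclusion

For fully actuated linear plants and deterministic batch-updated linear feedback, the critical drift is $1/(n+b\sqrt{n/\kappa})$ up to logarithms, in the range of Corollary 1. No fixed observable that is differentiable at the origin improves this order, whereas a simple nonsmooth one does. Our limit does not cover randomized gains, additive dither, or observables retrained online. The exact logarithmic factor, and attainability with an unknown input matrix, remain open.

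## Appendix A. Proof of Proposition 1

Let $N=\lceil2/\delta\rceil$, so that $3N+1\le10/\delta\le n$. Put $\phi(i)=(1-|i|/N)_+$ and $v_0=x_0/\|x_0\|$. Given $x_0,\dots,x_k$ and $v_0,\dots,v_k$, the controller determines $u_k$. Define
$$y_k=u_k+2\sum_{0\le i<k}\phi(k-i)v_{i+1}v_i^\top x_k.$$
Choose a unit vector $v_{k+1}$ orthogonal to $y_k$, to the last $N$ states, and to the last $2N-1$ vectors $v_i$. Set $x_{k+1}=y_k+2(v_k^\top x_k)v_{k+1}$. Once all these vectors are defined, let
$$A_k=2\sum_{i\ge0}\phi(k-i)v_{i+1}v_i^\top.$$
The terms with $i>k$ annihilate $x_k$, so (1) holds. Any $2N$ consecutive $v_i$ are orthonormal. Hence $\|A_k\|\le2$ and $\|A_{k+1}-A_k\|\le2/N\le\delta$. Finally, $v_{k+1}^\top x_{k+1}=2v_k^\top x_k$, which gives the claimed growth. ∎

## Appendix B. Proofs of Lemmas 1 and 2

**Lemma 1.** Suppose that $\rho(F+svv^\top)<2$ for all $|s|\le5$. Then
$$h(z)=\tfrac52z\,v^\top(I-zF/2)^{-1}v$$
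is holomorphic in the unit disc, with $h(0)=0$ and $h'(0)=5/2$. If $h(z)=t$ were real with $|t|\ge1$, the matrix determinant lemma would make $2/z$ an eigenvalue of $F+(5/t)vv^\top$. Thus $h$ takes values in $\mathbb C\setminus\{t\in\mathbb R:|t|\ge1\}$. The map $z\mapsto2z/(1+z^2)$ sends the disc conformally onto this domain. Schwarz's lemma gives $|h'(0)|\le2$, a contradiction. ∎

**Lemma 2.** Let $\mu=\Gamma/\theta$. The continuous function $G\mapsto\rho(G)-\mu\|G-F\|$ is at most $\|F\|-(\mu-1)\|G-F\|$, so it has a maximizer $G$ over real matrices. Comparison with $F$ gives $\lambda\ge\rho(F)$ and $\|G-F\|\le(\Gamma-1)/(\mu-1)\le\theta$. Maximality also gives
$$\rho(G+E)\le\lambda+\mu\|E\|\quad\text{for every real }E.\tag{B.1}$$

Let $|z|=\lambda+t$, and let $\sigma$ be the least singular value of $zI-G$. Choose a complex unit vector $v$ such that $\xi=(zI-G)v$ has norm $\sigma$. After a change of phase, $v=v_1+\mathrm iv_2$ with real $v_1\perp v_2$ and $\|v_1\|\ge\|v_2\|$. In particular, $\|v_1\|\ge1/\sqrt2$. If $v_2\neq0$, the real matrix
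$$E=\frac{(\operatorname{Re}\xi)v_1^\top}{\|v_1\|^2}+\frac{(\operatorname{Im}\xi)v_2^\top}{\|v_2\|^2}$$
satisfies $(G+E)v=zv$ and $\|E\|\le\sigma/\|v_2\|$. By (B.1), $\|v_2\|\le\mu\sigma/t$, and this also holds if $v_2=0$. Since $\|zI-G\|\le3\Gamma$,
$$\|(zI-G)v_1\|\le\sigma':=4\Gamma\mu\sigma/t.$$
The imaginary part of this vector gives $|\operatorname{Im}z|\le\sqrt2\sigma'$. Its real part shows that a real rank-one perturbation of $G$, of norm at most $\sqrt2\sigma'$, has the eigenvalue $\operatorname{Re}z$. Applying (B.1) again,
$$\lambda+t\le|\operatorname{Re}z|+|\operatorname{Im}z|\le\lambda+3\mu\sigma'.$$
Therefore $\sigma\ge(t\theta)^2/(12\Gamma^3)$. Cauchy's formula on the circle $|z|=\lambda+t\le2\Gamma$ yields (4). ∎

## Appendix C. Proof of Lemma 3

Take $G$ and $\lambda\in[2,\Gamma]$ from Lemma 2. Let $V$ be the real invariant line or plane associated with an eigenvalue of modulus $\lambda$. Then
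$$\|G^iv\|\ge\frac{\lambda^i\|v\|}{(i+1)\Gamma}\qquad(v\in V).\tag{C.1}$$
For a line this is immediate. For a plane, the Schur form bounds the larger singular value of $G^i|_V$ by $(i+1)\Gamma\lambda^i$, and the product of the two singular values is $\lambda^{2i}$.

*Step 1: growth on short intervals.* Fix a unit vector $v\in V$. Define $y_0=x_0$ and
$$y_{j+1}=G(I-\eta P_j)y_j+t_j\|y_j\|v,$$
where $t_j=0$ unless $L$ divides $j$. Put $a=\theta/(2L^2\Gamma^2)$. For each multiple $l$ of $L$ in turn, we choose $t_l\in\{0,\theta/L,\dots,\theta\}$ so that
$$\|y_j\|\ge a\lambda^{j-l}\|y_l\|\qquad(l<j\le l+L).\tag{C.2}$$
To see that this is possible, note that every $P_i$ vanishes on $V$. By (C.1), two different choices of $t_l$ give values of $y_j$ at distance at least
$$(\theta/L)\|y_l\|\,\|G^{j-l-1}v\|\ge2a\lambda^{j-l}\|y_l\|.$$
Each of the $L$ indices $j$ therefore excludes at most one of the $L+1$ choices.

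*Step 2: decay of the remote past.* Let $D=(1-\eta)G$ and $C_1=24\Gamma^4/(\eta\theta)^2$. Since $(1-\eta)(1+\eta/\lambda)\le e^{-\eta/2}$, inequality (4) with $t=\eta$ gives $\|D^i\|\le C_1e^{-\eta i/2}\lambda^i$. Moreover,
$$C_1a^{-2}e^{-\eta L/2}\le\theta.\tag{C.3}$$
Indeed, the ratio of the left side to the right side is $96\Gamma^8L^4\eta^{-2}\theta^{-5}e^{-\eta L/2}$. Use $L^4e^{-\eta L/4}\le(6/\eta)^4$, $\theta\le\eta\le1/800$ and $\Gamma\le1/\theta$. The ratio is then at most $\theta^{-21}e^{-\eta L/4}\le1$.

For $j\ge L$, let $l$ be the multiple of $L$ with $L\le j-l<2L$. By (C.2), $\|y_j\|\ge a^2\lambda^{j-l}\|y_l\|$. Hence
$$\|D^{j-l}y_l\|\le\theta\|y_j\|.\tag{C.4}$$

*Step 3: confinement.* The vector
$$y_{i+1}-Dy_i=\eta G(I-P_i)y_i+t_i\|y_i\|v$$
lies in $V+GW$, and it lies in $V$ if $i\ge q$. Consequently,
$$y_j-D^{j-l}y_l\in V+GW+\dots+G^{2L-1}W.$$
This space has dimension at most $4L$. Let $\mathcal Z$ be its sum with the span of $y_0,\dots,y_{L-1}$. By (C.4), $\operatorname{dist}(y_j,\mathcal Z)\le\theta\|y_j\|$ for all $j$. For $j=2q$ we have $l>2q-2L\ge q$, so the same argument gives
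$$\operatorname{dist}(y_{2q},V)\le\theta\|y_{2q}\|.\tag{C.5}$$

Set $x_j=y_j$ for $j<2q$, and $x_j=G^{j-2q}\Pi_Vy_{2q}$ for $j\ge2q$. These vectors are nonzero, and (b) and (c) hold. In (a), the difference $G-F$ and the term containing $t_j$ each contribute at most $\theta\|x_j\|$. At $j=2q-1$, the projection contributes at most a further $\theta(\Gamma+1)\|x_j\|$, by (C.5). This proves (a).

Finally, (C.3) gives $a\ge e^{-\eta L/4}$, and (5) gives $\Gamma\le e^{\eta b}$. Since $\lceil2q/L\rceil\le b/L$, inequalities (C.1), (C.2) and (C.5) imply
$$\frac{\|x_b\|}{\|x_0\|}\ge\frac{a^{b/L}\lambda^b}{2(b+1)\Gamma}\ge\frac{1.9^b}{2(b+1)}\ge2,$$
where the last step uses $b\ge8$. ∎

## Appendix D. Proof of Theorem 1

If $\delta\ge10/n$, Proposition 1 applies. Assume that $\delta<10/n$, and let $N=\lceil20/(b\delta)\rceil\le21/(b\delta)$. By (5), $L\le C_2\kappa\ln(2\kappa/\delta)/(b\delta)$ for an absolute constant $C_2\ge1$. With $C_0=200C_2$, condition (6) gives
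$$n\ge\frac{200L}{b\delta}>7NL,\qquad b>\frac{nb\delta}{10}\ge20L.\tag{D.1}$$
We first construct an unbounded state sequence and then exhibit a plant that produces it.

*Step 1: the states.* Start with $S_0'=0$ and $V_{-1}=\{0\}$. Suppose that $x_0,\dots,x_{\tau b}$ have been defined and that
$$\|S_\tau'\|\le6,\qquad\|S_\tau'\|_F^2\le36/\eta-35.\tag{D.2}$$
The states determine $K_\tau$. Put $\tilde K_\tau=K_\tau g'(0)$, where $g'(0)$ is the Jacobian, so that $\|\tilde K_\tau\|\le\kappa$. Choose a unit vector $v_\tau$ orthogonal to:

- the spaces $\mathcal Z_i$ and the vectors $v_i$ of the preceding $N$ batches;
- all left and right singular vectors of $S_\tau'$ with singular value greater than 1.

There are at most $N(5L+1)+72/\eta\le7NL$ constraints, so (D.1) permits this choice.

By Lemma 1, there is $|s_\tau|\le5$ such that $S_\tau=S_\tau'+s_\tau v_\tau v_\tau^\top$ satisfies $\rho(S_\tau+\tilde K_\tau)\ge2$. The added term leaves the large singular components of $S_\tau'$ unchanged, and the remaining block has norm at most $1+5$. Thus $\|S_\tau\|\le6$. Also $|v_\tau^\top S_\tau'v_\tau|\le1$, so
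$$\|S_\tau\|_F^2\le\|S_\tau'\|_F^2+35\le36/\eta.$$

Apply Lemma 3 with $F=S_\tau+\tilde K_\tau$, $W=V_{\tau-1}$ and starting state $x_{\tau b}$. This defines the next $b$ states, together with $G_\tau$, $V_\tau$, $\mathcal Z_\tau$ and $P_{\tau,j}$. Set
$$S_{\tau+1}'=S_\tau(I-\eta\Pi_{V_\tau^\perp}).$$
Then $\|S_{\tau+1}'\|\le6$ and
$$\|S_{\tau+1}'\|_F^2\le(1-\eta)\|S_\tau\|_F^2+\eta\|S_\tau\Pi_{V_\tau}\|_F^2\le36/\eta-36+72\eta.$$
This restores (D.2), so the construction continues indefinitely. By Lemma 3(d), $\|x_{\tau b}\|\ge2^\tau\|x_0\|$.

*Step 2: a slowly varying approximate plant.* Define
$$H_{\tau,j}=S_\tau-\eta G_\tau P_{\tau,j}\quad(0\le j\le2q),\qquad H_{\tau,b}=S_{\tau+1}'-\eta G_{\tau+1}P_{\tau+1,0},$$
and interpolate linearly for $2q<j<b$. The future rank-one terms are built up through
$$R_{\tau,j}=\sum_{i=1}^N\Big(1-\frac{ib-j}{Nb}\Big)s_{\tau+i}v_{\tau+i}v_{\tau+i}^\top\qquad(0\le j\le b).$$
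We have $H_{\tau,b}+R_{\tau,b}=H_{\tau+1,0}+R_{\tau+1,0}$. Therefore $\bar A_{\tau b+j}=H_{\tau,j}+R_{\tau,j}$ is consistently defined.

The vectors $v_{\tau+1},\dots,v_{\tau+N}$ are orthonormal. Hence $\|R_{\tau,j}\|\le5$, and $R_{\tau,j}$ changes by at most $5/(Nb)\le\delta/4$ per step. Before $j=2q$, the increments of $H_{\tau,j}$ are at most $\eta\Gamma/q\le0.08\,\delta$. Afterwards, they are at most $(2\eta\Gamma+6\eta)/(b/2)\le0.06\,\delta$. Thus
$$\|\bar A_k\|\le11.01,\qquad\|\bar A_{k+1}-\bar A_k\|\le\delta/2.\tag{D.3}$$

Both $H_{\tau,2q}$ and $H_{\tau,b}$ agree with $S_\tau$ on $V_\tau$. For the latter, this holds because $P_{\tau+1,0}$ vanishes on $V_\tau$. By Lemma 3(b),
$$H_{\tau,j}x_k=(S_\tau-\eta G_\tau P_{\tau,j})x_k\qquad(k=\tau b+j,\ 0\le j<b).$$
Furthermore, $R_{\tau,j}$ vanishes on $\mathcal Z_\tau$, so Lemma 3(c) gives $\|R_{\tau,j}x_k\|\le5\theta\|x_k\|$. Together with Lemma 3(a), this yields
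$$\|x_{k+1}-(\bar A_k+\tilde K_\tau)x_k\|\le(\Gamma+8)\theta\|x_k\|\le\frac{\delta}{50}\|x_k\|.\tag{D.4}$$

*Step 3: the exact plant.* Choose $d>0$ so that $\|g(x)-g'(0)x\|\le\delta\|x\|/(8\kappa)$ whenever $\|x\|\le d$. For linear $g$, take $d=\infty$. When $\|x_k\|\le d$, put
$$A_k=\bar A_k+\frac{\big(x_{k+1}-\bar A_kx_k-K_\tau g(x_k)\big)x_k^\top}{\|x_k\|^2}.$$
Otherwise put $A_k=\bar A_k$. By (D.4), the correction has norm at most $\delta/50+\delta/8\le\delta/4$. By (D.3), $(A_k)\in\mathcal A(12,\delta)$.

This is one fixed sequence. Since the controller is deterministic, induction shows that the closed loop reproduces the constructed states up to and including the first one of norm greater than $d$. For linear $g$, it reproduces all of them. This proves both cases. Taking $x_0$ small contradicts (3). ∎

## Appendix E. Proofs of Lemmas 4 and 5

**Lemma 4.** We have $p^\top q_1=p^\top\hat x=1$, $\|p\|\le\sqrt2$ and $\|Y\|\le2M$. The gain bound follows from (7).

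*First batch.* Write the state as $a(q_1+h)$ with $a\ne0$ and $p^\top h=0$. Initially, $h=\hat x-q_1$ and $\|h\|\le\sqrt2$. The next state is $a(\gamma q_1+f)$, where $\|f\|\le\zeta+M\|h\|\le3M$. Its parameters are
$$a^+=a(\gamma+p^\top f)\ne0,\qquad h^+=\frac{f-q_1p^\top f}{\gamma+p^\top f}.$$
Whenever $\gamma\ge30M$, it follows that
$$\|h^+\|\le\frac3\gamma(\zeta+M\|h\|)\le\frac{9M}\gamma.\tag{E.1}$$
Iterating, and using $3M/\gamma\le1/4$ and $M\le2^b\beta$, we find that after $b$ steps
$$\|h\|\le4\zeta/\gamma+\sqrt2(3M/\gamma)^b\le5\zeta/\gamma.$$

*Second batch.* Put $A=A_{k_1}$ and $E=X^+-AX$. Let $\Pi_{>i}$ be the projector onto the coordinates with index greater than $i$. Then
$$E=\sum_{i=1}^{j-1}(A_{k_1+i}-A_{k_1+i-1})X\Pi_{>i},\qquad\|E\|\le j\delta\|X\|\le\beta\|X\|.\tag{E.2}$$
Let $U=Q^\top X$ and $X_\perp=X-QU$, and define
$$\Xi=\gamma^{-1}\big((AQ-Y)U+AX_\perp+E\big),\qquad\xi=\|h\|+\|\Xi\|.$$
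The closed-loop recursion reads
$$X=(q_1+h)e_1^\top+(QZU+\Xi)Z^\top.$$
Hence $\|X_\perp\|\le\xi$, and $U=e_1e_1^\top+ZUZ^\top+\Delta$ with $\|\Delta\|\le\xi$. Since $Z^j=0$,
$$U=I+\sum_{i=0}^{j-1}Z^i\Delta(Z^\top)^i.$$
Therefore $\|U-I\|\le j\xi$ and $\|X\|\le1+2j\xi$. Substitution into the definition of $\Xi$ gives
$$\gamma\xi\le5\zeta+2\zeta(1+2j\xi)+M\xi\le7\zeta+\gamma\xi/2.$$
Thus $\xi\le14\zeta/\gamma$ and $j\xi<1/2$. It follows that $\|U^{-1}\|\le2$ and $\|X\|\le2$. Finally,
$$\|Y^{\rm new}-AQ\|=\|(AX_\perp+E)U^{-1}\|\le28M\zeta/\gamma+4\beta\le\zeta/40+4\beta.$$
The drift during the second batch adds at most $\beta$. ∎

**Lemma 5.** Accuracy deteriorates by at most 1 per batch. By Lemma 4 with $\zeta=40\beta$, a probe turns a 38-accurate estimate into a 6-accurate one.

A bar denotes restriction to as many initial columns as $Q'$ has. Let $Y$ be the given estimate, and start with $Y'=0$. For $i=0,\dots,\ell$, put $\sigma_i=2^{i-\ell}$ and $\omega_i=\sqrt{1-\sigma_i^2}$, and perform the following round.

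1. Probe $Q$ and update $Y$.
2. Probe the frame $\omega_i\bar Q+\sigma_iQ'$ with the estimate $\omega_i\bar Y+\sigma_iY'$. Call the result $Y_i$.
3. Set $Y'=(Y_i-\omega_i\bar Y)/\sigma_i$.

We claim that, at the start of round $i$, the estimate $Y$ is 16-accurate and $\sigma_i\|A_kQ'-Y'\|\le28\beta$. For $i=0$, this follows from $2^{-\ell}M\le\beta$.

Suppose that the claim holds in round $i$. After the first probe, $Y$ is 6-accurate and $\sigma_i\|A_kQ'-Y'\|\le30\beta$. The second probe therefore starts with a 36-accurate estimate. At its end, $Y_i$ is 6-accurate and $Y$ is 8-accurate. The new $Y'$ satisfies $\sigma_i\|A_kQ'-Y'\|\le14\beta$. Since $\sigma_{i+1}=2\sigma_i$, the claim holds in the next round. In the last round $\omega_\ell=0$, so $Y'=Y_\ell$ is 6-accurate. ∎

## Appendix F. Proof of Theorem 2

*Step 1: contraction without a residual.* In this step, assume only that $2400M\le\kappa\le n$. Set
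$$\gamma=\frac\kappa2,\quad m=\Big\lceil\sqrt{\frac n{\kappa\Lambda}}+\ln n\Big\rceil,\quad J=\Big\lceil\frac nm\Big\rceil,\quad\beta=\frac{c_1}{\Lambda m},\quad\ell=\Big\lceil\log_2\frac M\beta\Big\rceil,$$
where $c_1=c_1(M)\le1/4800$ is fixed below. Then $m\le2\sqrt n$, $Jm\le2n$ and $1200J\beta\le\gamma$. Also $\ell+1\le C_3\ln(M/c_1)\ln n$ for an absolute constant $C_3$.

Run Algorithm 1 with batch length $\bar b$, the least multiple of $b$ that is at least $\max\{J,\ell\}$. Holding a gain for longer is permitted by (2). Since $\bar b\le b+J+\ell$,
$$\bar b/\beta\le C\big(n\Lambda+b\sqrt{n\Lambda/\kappa}+b\Lambda\ln n\big).$$
Hence (9), with $c$ small enough, implies $\bar b\delta\le\beta$, and (8) holds for all $j\le J$. If the state reaches zero it stays there, so assume that it does not.

In Step 1 of the algorithm, apply Lemma 4 with $\zeta_i=\max\{2^{-i}M,40\beta\}$ for $i=0,\dots,\ell$. Throughout the probe that follows probe $i$, the error is at most $\zeta_i/40+7\beta\le\zeta_{i+1}$. The last estimate is 6-accurate.

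Steps 2 and 3 of the algorithm use at most $\lceil\log_2J\rceil+m-1$ transfers. Joining two 8-accurate estimates gives a 16-accurate one, so Lemma 5 applies each time. The learning phase therefore lasts at most $12(\ell+1)m$ batches. If $T$ is the number of time steps in an epoch, then
$$T\delta\le C_4\,c_1\ln(M/c_1)$$
for an absolute constant $C_4$. Fix $c_1$ so that the right side is at most $1/4$.

Let $\Pi_i$ project onto block $i$, and let $t_i$ be the time at which its 16-accurate estimate is recorded. There are at most $m$ blocks, so $\|\hat A-\sum_iA_{t_i}\Pi_i\|\le16\beta\sqrt m\le1/4$. For $k$ in Step 4 of the algorithm,
$$A_k-\sum_iA_{t_i}\Pi_i=\sum_{l<k}(A_{l+1}-A_l)\sum_{i:\,t_i\le l}\Pi_i.$$
Each inner sum is an orthogonal projector, so this matrix has norm at most $T\delta$. Thus $\|A_k-\hat A\|\le1/2$ throughout Step 4.

Suppose that learning takes $T_1$ steps. Each of them enlarges the state by a factor of at most $2\kappa$. Over the whole epoch, the factor is at most $(2\kappa)^{T_1}(4\kappa)^{-T_1}\le1/2$.

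*Step 2: residuals.* Use the controller of Step 1 designed for $\mathcal A(M+1,3\delta)$. This is possible for $\kappa\ge\kappa_0$, after decreasing $c$. Consider an epoch starting at $k_0$, and let $\bar\epsilon$ be the largest residual norm in it.

If $\|\epsilon_k\|\le\delta\|x_k\|$ throughout the epoch, absorb the residual by adding $\epsilon_kx_k^\top/\|x_k\|^2$ to $A_k$, or zero if $x_k=0$. The modified matrices obey the bounds of $\mathcal A(M+1,3\delta)$, so the state norm is at least halved.

Otherwise, $\|x_k\|<\bar\epsilon/\delta$ at some time in the epoch. The inequality $\|x_{k+1}\|\le2\kappa\|x_k\|+\bar\epsilon$ holds at every step. In both cases,
$$\|x_{k_0+T}\|\le\tfrac12\|x_{k_0}\|+(2\kappa+1)^T\bar\epsilon/\delta.$$
Iterating over epochs, and using the one-step inequality within an epoch, proves (3). ∎

## Appendix G. Proof of Theorem 3

Each summand of $\psi$, including the factor 4, is 7-Lipschitz. The supports of different summands meet only at the origin. Hence $\psi$ is 7-Lipschitz, and $g_\star$ has Lipschitz constant at most $\sqrt{50}/8<1$. Also, $\psi(ax)=a\psi(x)$ for every real $a$.

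By Step 2 of Appendix F, it suffices to halve the state over an epoch with zero residual, using gains of norm at most $2400M$. We keep the safeguard of Algorithm 1. Let $\gamma=200M$ and assume that $n\delta\le1$.

In the first batch, apply $u=\gamma e_1p^\top x$, with $p$ defined as in Section 4.1 for $q_1=e_1$. Apply (E.1) with $y_1=0$ and $\zeta=M$. At the end of this batch, at time $k_1$, the state is $a_1(e_1+h_1)$, where $a_1\ne0$ is known and $\|h_1\|\le1/20$.

For the next $\lceil n/b\rceil$ batches, apply $u=\gamma\psi(x)$. Suppose that $x_{k_1+i-1}=a_iz_i$, where $z_i=e_i+h_i$ and $\|h_i\|\le1/20$. Then $\psi(z_i)=\alpha_ie_{i+1}$ with a known coefficient $\alpha_i\ge13/20$. The next state has the same form, with
$$a_{i+1}=\gamma\alpha_ia_i,\qquad h_{i+1}=\frac{A_{k_1+i-1}z_i}{\gamma\alpha_i},\qquad\|h_{i+1}\|\le\frac1{20}.$$
The controller thus knows the matrix $X$ with columns $z_1,\dots,z_n$ and the matrix $X^+$ with columns $A_{k_1+i-1}z_i$. As in (E.2), $\|X^+-A_{k_1}X\|\le n\delta\|X\|$, so $\|X^+\|\le2M\|X\|$. Therefore
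$$\|X-I\|\le\frac1{20}+\frac2\gamma\|X^+\|\le\frac1{20}+\frac{\|X\|}{50},$$
which implies $\|X-I\|\le1/2$. The estimate $\hat A=X^+X^{-1}$ satisfies $\|\hat A-A_{k_1}\|\le3n\delta$.

Learning has taken $T_1\le n+2b$ steps, each enlarging the state by a factor of at most $M+7\gamma=1401M$. Now apply $u=-\hat Ax$ for $\lceil\log_2(2802M)\rceil T_1$ steps. If $\delta\le c/(n+b)$ with $c$ small enough, then $\|A_k-\hat A\|\le1/2$ during these steps, and the epoch at least halves the state. All three feedback laws have the form $Kg_\star(x)$ with $\|K\|\le8\sqrt2\gamma\le2400M$. ∎
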